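# Global ℓ₀ least squares minimizers of bounded dynamic range have logarithmic condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear convergence rates for hard thresholding on the ℓ₀ wavelet frame balanced model are usually derived from an added ridge term. We show that the ℓ₀ norm supplies conditioning by itself. Consider ℓ₀ regularized least squares with an arbitrary matrix and equal positive weights. If a global minimizer has $k\ge1$ nonzero entries, each at most $\Delta\ge2$ times the hard threshold, then the Hessian on its support has condition number at most $2+\frac34\Delta^3(\log k+6)$. For every $\Delta$ we determine the optimal coefficient of $\log k$. For local operators, including periodic wavelet frame deblurring, the bound becomes $O(\Delta^3\log\Delta)$, independently of the image size. We also give an extrapolated hard thresholding algorithm that converges to a local minimizer without a ridge term. Its asymptotic rate is one binary digit per $O(\sqrt{\Delta^3(1+\log k)})$ iterations, where $\Delta$ and $k$ now refer to its limit. The bounds are a posteriori, since $\Delta$ is read from the solution.

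*Keywords:* ℓ₀ regularization; balanced model; condition number; iterative hard thresholding; extrapolation; linear convergence.

## 1. Introduction

In image restoration one estimates an image $u$ from data $b=Au+\epsilon$, where the operator $A$ is singular or nearly so. A regularizer should select a plausible image, and it should also remove the ill-conditioning. This paper asks how far the ℓ₀ norm does the second job.

### 1.1. The ℓ₀ balanced model

Let $W$ be a tight frame transform, so that $W^\top W=I$. Building on the ℓ₁ balanced approach [7], Bao, Dong, Hou, Shen, Zhang and Zhang [4] studied

$$\min_x\ \|\boldsymbol\lambda\cdot x\|_0+\frac12\|AW^\top x-b\|_D^2+\frac\kappa2\|(I-WW^\top)x\|^2+\frac t2\|x\|^2, \tag{1}$$

where $\|\boldsymbol\lambda\cdot x\|_0=\sum_{x_i\ne0}\lambda_i$ and $D$ is positive definite. For $t>0$ they proved that their extrapolated proximal iterative hard thresholding (EPIHT) algorithm converges linearly to a local minimizer. The contraction factor in their proof is $1-O(t^2)$, and their imaging experiments use $t=10^{-5}$.

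### 1.2. Motivations

Hard thresholding eventually stays on one support, and its speed then depends on the Hessian restricted to that support. Every support carries a local minimizer [14], so local minimality gives no control of this matrix. The objective, however, prefers some supports to others.

*Are the preferred supports well conditioned when $t=0$, whatever the operator? If so, can extrapolation take advantage of it?*

Nikolova [14] proved that the columns selected by a global minimizer are linearly independent. A quantitative bound follows from the classical formula for deleting one variable and refitting the others, used for instance in [10, 15]. In the notation of the abstract, it bounds each diagonal entry of the normalized inverse Hessian by $\Delta^2$, and hence the condition number by $k\Delta^2$. This is the best earlier bound that we know for arbitrary matrices. In imaging it grows in proportion to the number of pixels.

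Other analyses take a conditioning quantity as input. They use restricted isometry [6], strong convexity [12], sparse eigenvalues [17], an identifiability margin [9], or the constants in a Kurdyka–Łojasiewicz or growth inequality [2, 3]. The conditional hardness result of [11] concerns competing with the best sparse fit, which our algorithm does not claim to do.

### 1.3. Contributions

Moving a solution along a direction of small curvature is cheap, and during the move its coefficients pass through zero. If their dynamic range is bounded, many of them are near zero at the same moment and can be deleted together. Averaging this gain over the length of the move gives the following results, stated here for equal positive weights.

* At a global minimizer, the $m$-th smallest restricted eigenvalue, divided by the Lipschitz constant, is at least $\big(2+(\log(k/m)+6)/J(\Delta)\big)^{-1}$. The function $J(\Delta)\sim\frac43\Delta^{-3}$ is explicit (Theorem 3.3). The dependence on $k$ thus improves from linear to logarithmic.
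* The coefficient $1/J(\Delta)$ is optimal for every $\Delta\ge2$, already for balanced denoising with a suitable tight frame (Theorem 4.1).
* For spatially local Hessians, $\log k$ can be replaced by a multiple of $\log\Delta$ (Theorem 3.4). In two dimensions the exponent 3 remains optimal for this class (Proposition 4.2).
* One exact line search per iteration gives an algorithm whose accelerated linear rate depends only on the dynamic range and sparsity of its limit (Theorem 3.6). No such bound holds for EPIHT (Section 4.3).

The upper bounds also cover unequal weights and unpenalized low-pass coefficients, provided that the unpenalized columns are independent.

### 1.4. Organization

Section 2 presents the model and the algorithm. Section 3 contains the conditioning and convergence theorems. Section 4 gives examples that show their sharpness, and Section 5 concludes.

## 2. Hard thresholding with long extrapolation

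### 2.1. Model and notation

We consider

$$\min_{x\in\mathbb R^n}H(x):=\|\boldsymbol\lambda\cdot x\|_0+G(x),\qquad G(x)=\frac12\|\Phi x-f\|^2,\qquad Q=\Phi^\top\Phi, \tag{2}$$

with $\lambda_i\ge0$, not all zero. Model (1) has this form for all $\kappa,t\ge0$. Global minimizers exist, because (2) reduces to finitely many least squares problems.

Let $P=\{i:\lambda_i>0\}$, $\lambda_*=\min_{i\in P}\lambda_i$ and $\Omega(x)=\operatorname{supp}(x)\cup P^c$. For an index set $\Omega$, we write $\mathbb R^\Omega$ for the vectors supported in $\Omega$, $\Pi_\Omega$ for the projection onto them, $Q_\Omega$ for the principal submatrix, and $\lambda(\Omega)=\sum_{i\in\Omega}\lambda_i$.

Fix a positive $\tau\ge\|Q\|$. The hard thresholds are $\theta_i=\sqrt{2\lambda_i/\tau}$. The *dynamic range* and the *weighted sparsity* of $x$ are

$$\Delta(x)=\max\Big\{2,\ \max_{i\in P}\frac{|x_i|}{\theta_i}\Big\},\qquad k(x)=\max\Big\{1,\ \frac{\|\boldsymbol\lambda\cdot x\|_0}{\lambda_*}\Big\}.$$

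Our only standing **assumption** is that the unpenalized columns of $\Phi$ are linearly independent. Without it, $Q_{\Omega(x)}$ is singular for every $x$. Equivalently, there is $\gamma\in(0,1]$ such that

$$\tau^{-1}\langle v,Qv\rangle+\|\Pi_Pv\|^2\ge\gamma\|v\|^2\quad\text{for all }v. \tag{3}$$

If all weights are positive, (3) holds with $\gamma=1$ for every $\Phi$.

For $\Delta\ge2$, define

$$J(\Delta)=\int_{-1}^1\frac{1-y^2}{(\Delta+y)^3}\,dy=\frac{2\Delta}{\Delta^2-1}-\log\frac{\Delta+1}{\Delta-1}=\sum_{l\ge1}\frac{4l}{2l+1}\Delta^{-2l-1}.$$

The series shows that $\frac43\le\Delta^3J(\Delta)\le8J(2)<2$. We abbreviate

$$K(x)=\tfrac34\,\Delta(x)^3\big(\log k(x)+6\big).$$

### 2.2. The algorithm

As in [4], we use the surrogate

$$S_\tau(x,y)=\|\boldsymbol\lambda\cdot x\|_0+G(y)+\langle\nabla G(y),x-y\rangle+\frac\tau2\|x-y\|^2\ \ge\ H(x).$$

Put $z=y-\nabla G(y)/\tau$. A minimizer $T(y)$ of $S_\tau(\cdot,y)$ is obtained by setting to zero each $z_i$ with $|z_i|\le\theta_i$. The minimum value is the forward–backward envelope [16]:

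$$\varphi(y)=G(y)-\frac{\|\nabla G(y)\|^2}{2\tau}+\sum_i\min\Big\{\lambda_i,\frac\tau2z_i^2\Big\}\ \ge\ H(T(y)). \tag{4}$$

We call the following method proximal iterative hard thresholding with long extrapolation (PIHT-LE). It works in rounds.

---

**PIHT-LE Algorithm**

Choose $\tau\ge2\|Q\|$ and a starting point $a=a^0$. Repeat the following round.

Set $x_{-1}=x_0=a$. **For** $j=0,1,2,\dots$:

1. Compute $y_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1})$, $\ x_{j+1}=T(y_j)$ and $r_j=y_j-x_{j+1}$.
2. Choose $s_j\in\arg\min_{s\in\mathbb R}\varphi(y_j+sr_j)$ and put $p_j=T(y_j+s_jr_j)$.
3. **If** $\min\{H(x_{j+1}),H(p_j)\}\le H(a)-\lambda_*/4$, replace $a$ by the better of these two points and end the round (a *descent round*).
4. **Otherwise, if** $\|r_j\|\le\|r_0\|/2$, replace $a$ by $x_{j+1}$ and end the round (a *halving round*).

---

**Remark 1.** By (4), the function minimized in step 2 is continuous, nonnegative and piecewise quadratic, with at most $2n$ breakpoints. Its minimum is attained and can be found by sorting the breakpoints. An iteration costs a bounded number of products with $Q$ and $O(n\log n)$ further operations.

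**Remark 2.** The weights in step 1 are Nesterov's [13, 5]. Restarting after a fixed reduction of the gradient map appears in [1], and line searches on $\varphi$ appear in [16]. What we need in addition is that the search in step 2 is global along the line, so that it can reach a distant support.

## 3. Conditioning and convergence analysis

Dividing $H$ by $\tau$ changes neither $\theta_i,\Delta,k,\gamma$ nor the algorithm. In the lemmas and proofs of this section we therefore take $\tau=1$, so that $\lambda_i=\theta_i^2/2$.

### 3.1. Preliminaries

The first lemma measures the gain from extrapolating and then thresholding.

**Lemma 3.1.** *Let $\Omega\supseteq P^c$ and $y,v\in\mathbb R^\Omega$. Put $r=\Pi_\Omega\nabla G(y)$, $z=y-r$ and $w=(I-Q_\Omega)v$. Then for all $s\in\mathbb R$,*

$$2\varphi(y+sv)\le2G(y)+2\lambda(\Omega)+2s\langle r,w\rangle+s^2\langle Q_\Omega v,w\rangle-\sum_{i\in\Omega\cap P}\big(\theta_i^2-(z_i+sw_i)^2\big)_+ .$$

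*Proof.* The restricted gradient at $y+sv$ is $r+sQ_\Omega v$. Minimizing $2S_1(\cdot,y+sv)$ over $\mathbb R^\Omega$ only gives the upper bound

$$2G(y+sv)-\|r+sQ_\Omega v\|^2+\sum_{i\in\Omega}\min\{\theta_i^2,(z_i+sw_i)^2\}.$$

The first two terms add up to $2G(y)-\|r\|^2+2s\langle r,w\rangle+s^2\langle Q_\Omega v,w\rangle$. Discard $-\|r\|^2$ and use $\min\{\alpha,\beta\}=\alpha-(\alpha-\beta)_+$. □

The second lemma is the central estimate. If the gain never exceeds a quadratic cost, that cost cannot be small.

**Lemma 3.2.** *Let $E$ be a nonempty finite set and $\Delta\ge2$. Suppose that $0<\theta_i\le|a_i|\le\Delta\theta_i$ for $i\in E$, and that $w\in\mathbb R^E$ and $q\ge0$ satisfy*

$$\sum_{i\in E}\big(\theta_i^2-(a_i+sw_i)^2\big)_+\le qs^2\quad\text{for all }s\in\mathbb R. \tag{5}$$

*Let $E_0$ be the set on which $|w_i|/\theta_i$ is largest, and let $\rho=\sum_E\theta_i^2\big/\sum_{E_0}\theta_i^2$. Then*

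$$J(\Delta)\|w\|^2\le q(\log\rho+6).$$

*Proof.* Put $\alpha_i=|a_i|/\theta_i$ and $\beta_i=|w_i|/\theta_i$. We may assume $w\ne0$ and, after rescaling $w$ and $q$, that $\max_i\beta_i=1$. For $R\ge1$ define

$$\psi_R(s)=\max\{|s|,\Delta-1\}^{-3}\quad\text{if }|s|\le(\Delta+1)R,$$

and $\psi_R(s)=0$ otherwise. This weight is even and nonincreasing on $[0,\infty)$, and

$$\int s^2\psi_R(s)\,ds=\frac23+2\log\frac{(\Delta+1)R}{\Delta-1}\le3+2\log R.$$

Let $\beta_i\ge1/R$. Since $\alpha_i\ge1$, the $i$-th term of (5) is supported on one half-line. There it equals $\theta_i^2(1-y^2)$ at $|s|=(\alpha_i+y)/\beta_i$, for $|y|\le1$. Its integral against $\psi_R$ is

$$\frac{\theta_i^2}{\beta_i}\int_{-1}^1(1-y^2)\,\psi_R\Big(\frac{\alpha_i+y}{\beta_i}\Big)dy\ \ge\ \frac{\theta_i^2}{\beta_i}\int_{-1}^1(1-y^2)\,\psi_R\Big(\frac{\Delta+y}{\beta_i}\Big)dy=J(\Delta)w_i^2 .$$

The last equality holds because $(\Delta+y)/\beta_i\in[\Delta-1,(\Delta+1)R]$. Integrating (5) therefore yields

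$$J(\Delta)\sum_{\beta_i\ge1/R}w_i^2\le q(3+2\log R). \tag{6}$$

For $R=1$ this reads $J(\Delta)\sum_{E_0}\theta_i^2\le3q$. For $R=\sqrt\rho$, the indices omitted from (6) satisfy

$$\sum_{\beta_i<1/R}w_i^2\le\rho^{-1}\sum_E\theta_i^2=\sum_{E_0}\theta_i^2 .$$

Adding these two instances of (6) proves the lemma. □

### 3.2. The spectrum at a global minimizer

**Theorem 3.3.** *Assume (3). Let $\bar x$ be a global minimizer of (2), and put $\Omega=\Omega(\bar x)$, $\Delta=\Delta(\bar x)$ and $k=k(\bar x)$. Then the eigenvalues $\mu_1\le\mu_2\le\cdots$ of $Q_\Omega$ are positive, and*

$$\frac\tau{\mu_m}\le\frac1\gamma\left(2+\frac{\log^+(k/m)+6}{J(\Delta)}\right),\qquad1\le m\le|\Omega|.$$

*In particular, the condition number of $Q_\Omega$ is at most $\tau/\mu_1\le(2+K(\bar x))/\gamma$.*

*Proof.* The point $\bar x$ minimizes $G$ on $\mathbb R^\Omega$, so $\Pi_\Omega\nabla G(\bar x)=0$. For $i\in E:=\Omega\cap P$, setting $\bar x_i$ to zero changes $H$ by $\frac12(Q_{ii}\bar x_i^2-\theta_i^2)$. This change is nonnegative and $Q_{ii}\le1$, so $|\bar x_i|\ge\theta_i$.

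Write $\mu=\mu_m$. If $\mu\ge\gamma/2$ there is nothing to prove, so let $\mu<\gamma/2$. Let $V$ be the span of the first $m$ eigenvectors. By (3),

$$\|\Pi_Pw\|^2\ge(\gamma-\mu)\|w\|^2\quad\text{for }w\in V. \tag{7}$$

Hence $\{w\in V:|w_i|\le\theta_i\text{ for all }i\in E\}$ is a bounded polytope of dimension $m$. Take a vertex $w$. It satisfies $|w_i|=\theta_i$ for at least $m$ indices in $E$, so the ratio $\rho$ of Lemma 3.2 is at most $k/m$.

Let $v\in V$ solve $(I-Q_\Omega)v=w$. Then

$$q:=\langle Q_\Omega v,w\rangle\le\frac\mu{1-\mu}\|w\|^2.$$

By (4) and global minimality, $\varphi(\bar x+sv)\ge H(\bar x)=G(\bar x)+\lambda(\Omega)$ for all $s$. Lemma 3.1 with $y=\bar x$ now gives (5) with $a=\bar x$. Lemma 3.2 and (7) imply

$$\gamma-2\mu\le(\gamma-\mu)(1-\mu)\le\mu\,\frac{\log(k/m)+6}{J(\Delta)},$$

which is the assertion. □

**Remark 3.** Small eigenvalues are exponentially rare. If all weights are positive, the theorem allows at most $k\exp\big(6-J(\Delta)(\varepsilon^{-1}-2)\big)$ eigenvalues in $[0,\varepsilon\tau]$. The ℓ₁ norm has no analogous property. For invertible $\Phi$, however ill-conditioned, any vector is the ℓ₁ solution for suitable data.

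**Remark 4.** Suppose that EPIHT, run with constant $\tau$, converges to a global minimizer $\bar x$. Nonzero penalized entries of the iterates have modulus at least $\theta_i$, so the iterates and extrapolated points eventually have $\Omega(\cdot)=\Omega(\bar x)$. From then on, the acceptance test $H(y)\le H(x)$ of [4] prevents extrapolation from increasing the error in the $Q_\Omega$-norm. Each gradient step contracts that error by $1-\mu_1/\tau$. The rate is therefore at most $1-\gamma/(2+K(\bar x))$, including when $t=0$.

### 3.3. Bounds independent of the image size

Suppose that each index $i$ is attached to a pixel $p_i\in(\mathbb Z/N\mathbb Z)^d$, with at most $M$ indices per pixel. Let $\operatorname{dist}$ be the graph distance on this torus. We call $Q$ *$\ell$-local* if

$$\sum_j|Q_{ij}|\operatorname{dist}(p_i,p_j)^2\le\tau\ell^2\quad\text{for all }i.$$

**Theorem 3.4.** *In the setting of Theorem 3.3, suppose that $Q$ is $\ell$-local and that $\max_i\lambda_i\le\Lambda\lambda_*$. Then*

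$$\tau/\mu_1\le C\Delta^3\log\Delta,$$

*where $C$ depends only on $d,M,\ell,\Lambda$ and $\gamma$.*

*Proof.* Let $R\ge1$ be an integer. Freeze all coefficients of $\bar x$ outside a cube of side at most $2R$. The remaining coefficients globally minimize a problem of the form (2), for which (3) holds with the same $\gamma$. By Theorem 3.3, every $v\in\mathbb R^\Omega$ supported in the cube satisfies

$$\langle v,Qv\rangle\ge\delta_R\|v\|^2,\qquad\delta_R=\frac{\gamma}{2+\frac34\Delta^3\big(\log(\Lambda M(2R)^d)+6\big)}.$$

If the cube contains no penalized index, this follows from (3) directly. If $N\le2R$, we conclude that $\mu_1\ge\delta_R$.

For $N>2R$ we use IMS localization [8]. Let $\chi$ be the tensor product of the tent functions $(R-|p|)_+$, normalized so that $\sum_p\chi(p)^2=1$. One tent has squared norm $R(2R^2+1)/3$, and its first difference has squared norm $2R$. By the triangle inequality,

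$$\sum_c\big(\chi(p-c)-\chi(p'-c)\big)^2\le3R^{-2}\operatorname{dist}(p,p')^2.$$

For $v\in\mathbb R^\Omega$ put $v^c_i=\chi(p_i-c)v_i$. Then $\sum_c\|v^c\|^2=\|v\|^2$, and

$$\begin{aligned}\delta_R\|v\|^2\le\sum_c\langle v^c,Qv^c\rangle&=\langle v,Qv\rangle-\frac12\sum_{i,j}Q_{ij}v_iv_j\sum_c\big(\chi(p_i-c)-\chi(p_j-c)\big)^2\\&\le\langle v,Qv\rangle+\frac{3\ell^2}{2R^2}\|v\|^2 .\end{aligned}$$

In both cases $\mu_1\ge\delta_R-3\ell^2/(2R^2)$.

Take $R=\lceil C_0\Delta^2\rceil$ with $C_0\ge1$. Then $\delta_R\ge c_1/(\Delta^3\log(C_0\Delta))$, where $c_1>0$ depends only on $d,M,\Lambda,\gamma$. Since $\log(C_0\Delta)\le C_0\Delta$, the choice $C_0=\max\{1,3\ell^2/c_1\}$ gives $\mu_1\ge\delta_R/2$. □

**Corollary 3.5 (Deblurring).** *Consider (1) on $(\mathbb Z/N\mathbb Z)^d$ with $\kappa>0$ and $0\le t\le1$, under the following conditions:*

* *$A$ is convolution with a fixed finitely supported kernel of nonzero sum;*
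* *$D=I$, or $D=(A^\top A+\sigma I)^{-1}$ with fixed $\sigma>0$;*
* *$W$ is an undecimated tensor product B-spline frame transform with a fixed number of levels;*
* *the weights are fixed band by band and are positive on the high-pass bands.*

*If a global minimizer $\bar x$ satisfies $\|W^\top\bar x\|_\infty\le B$, and $\|b\|_\infty\le B$, with $B\ge2$, then $Q_{\Omega(\bar x)}$ has condition number at most $CB^3\log B$. The constant $C$ is independent of $N$, $t$, $b$ and $B$.*

*Proof.* Here we keep the original scaling of (1). The blocks of $Q$ are periodic convolutions with real analytic symbols that do not depend on $N$. Their kernels decay exponentially, so $\tau$ and $\ell$ can be fixed independently of $N$ and $t$.

Let $h$ be the symbol of the composite low-pass filter. The low-pass block of $Q$ has symbol at least $|h|^2|\hat A|^2\hat D+\kappa(1-|h|^2)$. We have $|h|<1$ away from frequency zero, and $\hat A(0)\ne0$. So this symbol is bounded below by some $c>0$, and

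$$c\|\Pi_{P^c}v\|^2\le\|\Phi\Pi_{P^c}v\|^2\le2\langle v,Qv\rangle+2\tau\|\Pi_Pv\|^2.$$

Thus (3) holds with $\gamma=(1+2\tau/c)^{-1}$.

Finally, put $\bar u=W^\top\bar x$. Stationarity on $\Omega(\bar x)$ reads

$$(\kappa+t)\bar x_i=\big[W\big(\kappa\bar u-A^\top D(A\bar u-b)\big)\big]_i .$$

Hence $\Delta(\bar x)=O(B)$, and Theorem 3.4 applies. □

### 3.4. Convergence rate of the PIHT-LE algorithm

The proof of Theorem 3.3 uses global minimality mainly along a single line. Step 2 of the algorithm tests one line, and slow convergence supplies a suitable direction. We state the result first.

**Theorem 3.6.** *Assume (3), and run PIHT-LE on (2) from any point $a^0$.*

1. *Every round is finite. Its number of iterations is at most $40\sqrt{K_*/\gamma}$, where $K_*$ is the largest value of $K(x_{j+1})$ in that round. There are at most $4H(a^0)/\lambda_*$ descent rounds.*
2. *Let $x^{(\nu)}$ be the point $x_{j+1}$ computed in the $\nu$-th iteration overall. Then $x^{(\nu)}$ converges to a local minimizer $\bar x$ with $\bar x\in\arg\min S_\tau(\cdot,\bar x)$, and*

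$$\|x^{(\nu)}-\bar x\|\le C\,2^{-\nu/L},\qquad L=40\sqrt{K(\bar x)/\gamma}.$$

*The prefactor $C$ may depend on the instance and on $a^0$.*

We need two more lemmas. In our normalization, $\|Q\|\le\frac12$.

**Lemma 3.7.** *Let $\Omega\supseteq P^c$ and $y\in\mathbb R^\Omega$. Then $H(T(y))\le G(y)+\lambda(\Omega)$. If $\Omega(T(y))\ne\Omega$, then $H(T(y))\le G(y)+\lambda(\Omega)-\lambda_*/3$.*

*Proof.* Put $g=\nabla G(y)$, $z=y-g$ and $e=T(y)-y$. Then $G(T(y))\le G(y)+\sum_i(g_ie_i+e_i^2/4)$. We add the change in the penalty coordinate by coordinate.

An index that stays outside $\Omega$ contributes $0$, and one that stays inside contributes $-\frac34g_i^2$. An entering index has $|g_i|>\theta_i$ and contributes $-\frac34g_i^2+\lambda_i\le-\lambda_i/2$. A leaving index has $e_i=-y_i$ and $|z_i|\le\theta_i$, so it contributes

$$-\tfrac34y_i^2+z_iy_i-\lambda_i\le\tfrac13z_i^2-\lambda_i\le-\lambda_i/3.\qquad\square$$

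The next lemma is the scalar form of the standard estimate for Nesterov's method [13, 5].

**Lemma 3.8.** *For $0\le\mu\le\frac12$ define scalars by $\xi_{-1}=\xi_0=1$, $\pi_j=\xi_j+\frac{j-1}{j+2}(\xi_j-\xi_{j-1})$ and $\xi_{j+1}=(1-\mu)\pi_j$. The polynomials $\pi_j(\mu)$ satisfy*

$$|\pi_j(\mu)|\le1,\qquad\mu\,\pi_j(\mu)^2\le16/(j+2)^2.$$

*Proof.* Put $h_j=(j+2)/2$ and $u_j=h_j\pi_j-(h_j-1)\xi_j$. Then

$$u_{j+1}=h_j\xi_{j+1}-(h_j-1)\xi_j=u_j-h_j\mu\pi_j.$$

Since $(1-\mu)^2+\mu\le1$,

$$\mu h_j^2\xi_{j+1}^2+u_{j+1}^2-u_j^2\le\mu\big(-h_j^2\pi_j^2+2h_j(h_j-1)\pi_j\xi_j\big)\le\mu(h_j-1)^2\xi_j^2 .$$

As $h_0=1$ and $h_j-1\le h_{j-1}$, induction gives $\mu h_j^2\xi_{j+1}^2+u_{j+1}^2\le1$. Together with $|\pi_j|\le2|\xi_{j+1}|$, this proves the second bound. The first follows by induction, because $\pi_j$ is a convex combination of $\xi_j,u_j$, and $\xi_{j+1}$ is a convex combination of $\xi_j,u_{j+1}$. □

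*Proof of Theorem 3.6.* **Step 1: the structure of a round.** Consider a round starting at $a$, and put $\Omega=\Omega(a)$. Let $a^*$ be the minimizer of $G$ on $\mathbb R^\Omega$ nearest to $a$, so that $a-a^*\in\operatorname{range}Q_\Omega$. As long as $\Omega(x_i)=\Omega$ for all $i\le j$, we have

$$y_j-a^*=\pi_j(Q_\Omega)(a-a^*),$$

and hence $G(y_j)+\lambda(\Omega)\le H(a)$. By Lemma 3.7, $H(x_{j+1})\le H(a)$, and any change of $\Omega$ makes the test in step 3 succeed.

Consequently, whenever that test fails at iteration $j$, we have $\Omega(x_{j+1})=\Omega$ and

$$r_j=\Pi_\Omega\nabla G(y_j)=\pi_j(Q_\Omega)r_0,\qquad\|x_{j+1}-a^*\|\le\|y_j-a^*\|\le\|a-a^*\|. \tag{8}$$

No round increases $H(a)$, and $H\ge0$. This bounds the number of descent rounds.

**Step 2: a failed search certifies curvature.** Suppose that the test in step 3 fails at iteration $j$. Write

$$r=r_j,\quad z=x_{j+1},\quad w=(I-Q_\Omega)r,\quad q=\langle Q_\Omega r,w\rangle,\quad K=K(z).$$

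For every $s$ we have $\varphi(y_j+sr)\ge H(p_j)>H(a)-\lambda_*/4$. Lemma 3.1 gives

$$F(s):=\sum_{i\in\Omega\cap P}\big(\theta_i^2-(z_i+sw_i)^2\big)_+\le\frac{\lambda_*}2+2s\langle r,w\rangle+qs^2 .$$

Adding the same inequality at $-s$ and using $F(-s)\ge0$, we get $F(s)\le\lambda_*+2qs^2$. It follows that

$$\sum_{i\in\Omega\cap P}\big(\tfrac12\theta_i^2-(z_i+sw_i)^2\big)_+\le2qs^2 .$$

Indeed, if any term on the left is positive, it is smaller than the corresponding term of $F(s)$ by $\theta_i^2/2\ge\lambda_*$.

The entries of $z$ on $\Omega\cap P$ exceed their thresholds in modulus. We may thus apply Lemma 3.2 with thresholds $\theta_i/\sqrt2$, range $\sqrt2\Delta(z)$ and $\rho\le k(z)$. It yields $\|\Pi_Pw\|^2\le4\sqrt2Kq$, which is also trivially true if $\Omega\cap P$ is empty.

Both $q$ and $\langle w,Qw\rangle$ are at most $\langle r,Qr\rangle$. Also $\|w\|\ge\|r\|/2$ and $K\ge36$. By (3),

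$$\frac\gamma4\|r\|^2\le(1+4\sqrt2K)\langle r,Qr\rangle\le6K\langle r,Qr\rangle. \tag{9}$$

**Step 3: the length of a round.** Suppose that the test in step 4 also fails. Then $\|r_j\|>\|r_0\|/2$, and $r_0\ne0$ by (8). Lemma 3.8 gives $\langle r_j,Qr_j\rangle\le16\|r_0\|^2/(j+2)^2$, so (9) implies

$$(j+2)^2<1536\,K(x_{j+1})/\gamma. \tag{10}$$

By (8), the right side stays bounded within the round, so the round ends. If it has at least two iterations, its length is $j+2$, where $j$ is the last iteration at which both tests fail. Since $1536<40^2$, assertion 1 follows.

**Step 4: convergence.** After the last descent round, $\Omega$ is fixed. The point $a^*$ is also fixed, because all moves lie in $\operatorname{range}Q_\Omega$. Call it $\bar x$. A halving round ends at a point whose restricted gradient is $(I-Q_\Omega)r_j$, so it reduces $\|\Pi_\Omega\nabla G(a)\|$ by at least half. Since $Q_\Omega$ is invertible on its range, (8) shows that the $y_j$ and $x_{j+1}$ of the $l$-th round are within $C'2^{-l}$ of $\bar x$.

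In the limit, $|\bar x_i|\ge\theta_i$ on $\Omega\cap P$. Thus $\Omega(\bar x)=\Omega$ and $K(x^{(\nu)})\to K(\bar x)$. By (10), all sufficiently late rounds have at most $L$ iterations, which gives the rate.

The set-valued hard thresholding map has a closed graph, so $\bar x\in\arg\min S_\tau(\cdot,\bar x)$. Finally, a point near $\bar x$ either has the same $\Omega$, on which $\bar x$ minimizes $G$, or pays an extra penalty of at least $\lambda_*$. Hence $\bar x$ is a local minimizer. □

## 4. Examples and sharpness

### 4.1. The optimal constant

**Theorem 4.1.** *Let $\Delta\ge2$, and let $k\ge2m\ge2$ with $k,m$ integers. There are a tight frame $W$, data $b$ and $\kappa\in(0,1)$ with the following property. Model (1) with $A=D=I$, $t=0$ and $\lambda_i=\frac12$ has $\|Q\|=1$ and a unique global minimizer. This minimizer has at most $k$ entries, all equal to $\Delta$, and*

$$\frac1{\mu_m}\ge1+\frac{\log(k/m)-\log\Delta-5}{J(\Delta)} .$$

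Together with Theorem 3.3, this determines the worst condition number at sparsity $k$ and range $\Delta$. For equal positive weights it is

$$\frac{\log k}{J(\Delta)}+O_\Delta(1).$$

*Proof.* Put $J=J(\Delta)$, $p=\lfloor k/(2m)\rfloor$ and $c=2\sqrt{\Delta+1}$. Let $v\in\mathbb R^{2p}$ have the entries $\pm(\sqrt i+c)^{-1}$ for $1\le i\le p$. We first show that

$$F(s):=\sum_{i=1}^{2p}\big(1-(\Delta+sv_i)^2\big)_+<2Js^2\quad\text{for }s\ne0. \tag{11}$$

By symmetry let $s>0$, so that only the negative entries of $v$ contribute. If $s\le(\Delta-1)c$, then $F(s)=0$. Otherwise put $\beta(r)=(1-(\Delta-r)^2)_+$. The function $y\mapsto\beta(s/(\sqrt y+c))$ is unimodal and bounded by 1, so its sum over the positive integers is at most its integral plus 1. Substituting $r=s/(\sqrt y+c)$ gives

$$F(s)\le1+\int2\beta(r)\Big(\frac sr-c\Big)_+\frac s{r^2}\,dr=1+2Js^2-\int2\beta(r)\min\Big\{c,\frac sr\Big\}\frac s{r^2}\,dr .$$

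On the support of $\beta$ we have $r\le\Delta+1$ and $s/r\ge c/3$. Since $\int\beta=\frac43$, the last integral is at least $8c^2/(27(\Delta+1))=\frac{32}{27}>1$. This proves (11).

Let the columns of $W$ be an orthonormal basis of $v^\perp$. Put

$$\bar x=(\Delta,\dots,\Delta)\in v^\perp,\qquad b=W^\top\bar x,\qquad\kappa=\frac{2J}{\|v\|^2+2J}.$$

Then $G(\bar x)=0$, and $Q$ has eigenvalue $\kappa$ on $v$ and eigenvalue 1 on $v^\perp$. Hence

$$2G(x)=\min_s\big(\|x-\bar x-sv\|^2+2Js^2\big).$$

Let $s$ attain this minimum. Minimizing coordinatewise, we obtain

$$2H(x)\ge2p-F(s)+2Js^2\ge2p=2H(\bar x).$$

Equality forces $s=0$ by (11), and then $x=\bar x$ because $\Delta>1$.

Take the direct sum of $m$ copies of this problem. It has $2pm\le k$ variables, and $1/\mu_m=1/\kappa=1+\|v\|^2/(2J)$. Since $(1+c)^2\le10\Delta$ and $p+1>k/(2m)$,

$$\frac{\|v\|^2}2\ge\int_1^{p+1}\frac{dy}{(\sqrt y+c)^2}\ge\log\frac{p+1}{(1+c)^2}-2\ge\log\frac k{m\Delta}-5.\qquad\square$$

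**Remark 5.** The classical Chebyshev argument now shows that no Krylov method improves on the order of the rate in Theorem 3.6 during its first $\sqrt k-1$ steps. Let $k\ge(e^5\Delta)^4$ and $2\le m=\nu+1\le\sqrt k$. The construction above then has $\kappa\le8/(\Delta^3\log k)$.

In the $l$-th copy, raise $\kappa$ to $\kappa_l$, the $l$-th extremal point of the Chebyshev polynomial of degree $\nu$ on $[\kappa,1]$. The global minimizer does not change. The Lagrange basis $L_l$ for these nodes satisfies

$$Z:=\sum_l|L_l(0)|\le\Big(\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\Big)^\nu .$$

Let the initial error have a component proportional to $|L_l(0)|^{1/2}$ along the $l$-th copy of $v$, and no other components. Every polynomial $\pi$ of degree at most $\nu$ with $\pi(0)=1$ satisfies $\sum_lL_l(0)\pi(\kappa_l)=1$. By Cauchy–Schwarz, $\|\pi(Q)(x_0-\bar x)\|\ge Z^{-1}\|x_0-\bar x\|$.

### 4.2. The exponent for two-dimensional images

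**Proposition 4.2.** *For all large $\Delta$, there is an instance of (2) on a two-dimensional torus, with one coefficient per pixel, equal weights and a nearest-neighbour Hessian, that has a global minimizer of dynamic range $\Delta$ with $\tau/\mu_1\ge c\Delta^3/\sqrt{\log\Delta}$. Here $c>0$ is absolute.*

*Proof.* Let $\mathcal L$ be the graph Laplacian of $(\mathbb Z/N\mathbb Z)^2$, with $N\ge3$. Fourier expansion and Cauchy–Schwarz give the standard inequality

$$(\max e-\min e)^2\le C_1\log N\,\langle e,\mathcal Le\rangle.$$

Put $h=6\sqrt{C_1\log\Delta}$, $N=\lfloor\sqrt{\Delta/(2h)}\rfloor$ and $\varepsilon=144/(N\Delta)^2$. Let $\bar x$ take each of the values $\Delta-jh$, $0\le j<N^2$, once. These values lie in $[\Delta/2,\Delta]$. Set

$$Q=(\mathcal L+\varepsilon I)/9,\qquad\tau=1,\qquad\lambda_i=\tfrac12,\qquad G(x)=\tfrac12\langle x-\bar x,Q(x-\bar x)\rangle.$$

Suppose that $x$ has $z\ge1$ zero entries, and put $e=x-\bar x$. If $\max e-\min e\ge zh/2$, then $\langle e,\mathcal Le\rangle\ge9z^2\ge9z$. This case always occurs when $z\ge2$, since the oscillation of $e$ is at least $(z-1)h$. In the remaining case $z=1$ and $|e_i|\ge\Delta/4$ for all $i$, so $\varepsilon\|e\|^2\ge9$.

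In both cases $G(x)\ge z/2$. Hence $\bar x$ is a global minimizer, and $1/\mu_1=9/\varepsilon=(N\Delta)^2/16$. □

### 4.3. Bounded extrapolation weights are not enough

EPIHT uses $x_{j+1}=T(x_j+\omega_j(x_j-x_{j-1}))$ with $0\le\omega_j\le\omega<1$, where a rejected extrapolation counts as $\omega_j=0$. Take $n=2$, $\tau=1$ and $\theta_i=1$. Let $Q$ have eigenvalue $\frac12$ on $(1,1)$ and eigenvalue $\varepsilon\in(0,(1-\omega)^2/4]$ on $(1,-1)$. Let $G$ vanish at $\bar x=(2,2)$.

Start from $x_{-1}=x_0=\bar x+\frac12(1,-1)$. As long as no entry is thresholded, $x_j=\bar x+e_j(1,-1)$ with

$$e_{j+1}=(1-\varepsilon)\big(e_j-\omega_j(e_{j-1}-e_j)\big).$$

Put $\delta=2\varepsilon/(1-\omega)\le(1-\omega)/2$. If $1-\delta\le e_j/e_{j-1}\le1$, then

$$1\ge\frac{e_{j+1}}{e_j}\ge1-\varepsilon-\frac{\omega\delta}{1-\delta}\ge1-\varepsilon-\frac{(1+\omega)\delta}2=1-\delta .$$

By induction no entry is ever thresholded, and $\frac12(1-\delta)^j\le e_j\le\frac12(1-\varepsilon)^j$. The limit has $\Delta=k=2$ and $\gamma=1$, yet the rate tends to 1 as $\varepsilon\to0$. A long step along $(1,-1)$ would reach $(4,0)$ and lower $H$ by $\frac12-4\varepsilon$.

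## 5. Conclusions and perspectives

At a global minimizer of ℓ₀ regularized least squares with positive weights, the condition number can be much larger than $\log k$ only if some coefficient is large relative to its threshold. We found the optimal constant in this statement, removed the dependence on $k$ for local operators, and turned the argument into an algorithm that needs no ridge term.

Three limitations remain. The estimates are a posteriori: we do not bound $\Delta$ from the data, and a long extrapolation may enlarge the coefficients. They are worst-case estimates, which improve on the ridge bound $\tau/t$ only when $t$ is small compared with $\tau\Delta^{-3}$. Finally, PIHT-LE is only guaranteed to find a local minimizer, and we have not tested it numerically. It would be useful to identify blur and noise models under which the restored image stays bounded, since Corollary 3.5 would then become an a priori estimate.

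## References

[1] T. Alamo, P. Krupa, and D. Limon. Gradient based restart FISTA. In *IEEE Conference on Decision and Control*, 2019.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[3] J.-F. Aujol, L. Calatroni, C. Dossal, H. Labarrière, and A. Rondepierre. Parameter-free FISTA by adaptive restart and backtracking. *SIAM Journal on Optimization*, 34(4):3259–3285, 2024.

[4] C. Bao, B. Dong, L. Hou, Z. Shen, X. Zhang, and X. Zhang. Image restoration by minimizing zero norm of wavelet frame coefficients. *Inverse Problems*, 32:115004, 2016.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[6] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 27(3):265–274, 2009.

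[7] J. Cai, R. H. Chan, and Z. Shen. A framelet-based image inpainting algorithm. *Applied and Computational Harmonic Analysis*, 24(2):131–149, 2008.

[8] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

[9] Y. Guo, Z. Zhu, and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

[10] B. Hassibi and D. G. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. In *Advances in Neural Information Processing Systems 5*, 1993.

[11] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[12] Z. Lu. Iterative hard thresholding methods for ℓ₀ regularized convex cone programming. *Mathematical Programming*, 147:125–154, 2014.

[13] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

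[14] M. Nikolova. Description of the minimizers of least squares regularized with ℓ₀-norm. Uniqueness of the global minimizer. *SIAM Journal on Imaging Sciences*, 6(2):904–937, 2013.

[15] C. Soussen, J. Idier, D. Brie, and J. Duan. From Bernoulli–Gaussian deconvolution to sparse signal restoration. *IEEE Transactions on Signal Processing*, 59(10):4572–4584, 2011.

[16] A. Themelis, L. Stella, and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. *SIAM Journal on Optimization*, 28(3):2274–2303, 2018.

[17] C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27(4):576–593, 2012.
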